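# A SHARP SAMPLING THRESHOLD FOR THE NEWTON METHOD IN AFFINE PHASE RETRIEVAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many complex Gaussian measurements $|a_j^*x+b|^2$ the Newton method, started from zero, needs in order to approach a unit vector $x\in\mathbb C^n$ in a bounded number of steps. Suppose that each step uses $m$ measurements, that $\liminf m/n>2$ and $|b|^2\ge52$, and that $(|b|^2-1)(\sqrt{m/n-1}-1)^2/\log n$ tends to a finite limit $\kappa$. The following statements hold with probability tending to one. If $\kappa<1/2$, the first iterate has norm at least $n^{1/2-\kappa-o(1)}$, and the iterates stay far from $x$ for order $\log n$ steps, with or without re-sampling. The exponent is exact for $0<\kappa<1/2$. If $\kappa>1/2$, one step lands within distance $1/20$ of $x$, and the re-sampled method then converges quadratically. For fixed $b$, the threshold is therefore $m=n\log n/(2(|b|^2-1))$, so the logarithm in Gao's convergence theorem cannot be removed. This is half the sample size at which the Hessian at zero becomes positive definite.

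## 1. Introduction

In affine phase retrieval, a signal $x\in\mathbb C^n$ is observed through the intensities
$$y_j=|a_j^*x+b|^2,\qquad j=1,\dots,m,$$
where the vectors $a_j$ and the reference $b\in\mathbb C$ are known. The model arises in holography, and $O(n)$ generic affine measurements determine every signal [5]. A standard approach is to minimize
$$f(z)=\frac1{2m}\sum_{j=1}^m\big(|a_j^*z+b|^2-y_j\big)^2. \tag{1.1}$$

Gao [4] proposed to apply the Newton method to (1.1), starting from zero and drawing fresh measurements at each step. For $\|x\|=1$ and $|b|^2\ge52$, Theorem 3.2 of [4] gives accuracy $\epsilon$ after $O(\log\log(1/\epsilon))$ steps, each using $Cn\log n$ Gaussian measurements. Huang and Xu [8] proved that $Cn\log n$ measurements make $f$ strongly convex on the whole space when the reference is a suitable constant multiple of $\|x\|$. The Gauss–Newton guarantees for ordinary phase retrieval in [6, 7] also contain logarithmic factors.

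The closest negative result that we know is due to Liu, Wang and Wu [10]. In real phase retrieval with $m=o(n\log n)$, they showed that a single large observation creates a negative eigenvalue of the Hessian. This obstructs proofs based on convexity, but it does not determine what the Newton iterates do.

### 1.1. Targets and Motivations

The experiments in [4] succeed with $m=4n$, which suggests that the logarithm might come from the proof. We show that the algorithm itself needs it. We also show that a loss of convexity is not enough to make the algorithm fail.

The following heuristic predicts the answer. A measurement whose intensity is near a certain critical level cancels the curvature of $f$ at zero in one direction. With $\kappa$ as in the abstract, about $n^{1-\kappa}$ measurements lie near that level. Negative eigenvalues therefore appear once $\kappa<1$, and the eigenvalue nearest to zero has size about $n^{\kappa-1}$. The gradient, however, has a component of only about $n^{-1/2}$ along the corresponding eigenvector. The resulting error in the Newton step is $n^{1/2-\kappa}$, which is harmless until $\kappa$ falls to $1/2$.

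### 1.2. Contributions

We work with the Gaussian model and the initial point zero, in the regime of Definition 1.1 below. The following statements hold with probability tending to one.

- If $0\le\kappa<1/2$, the first iterate has norm at least $n^{1/2-\kappa-o(1)}$ and is asymptotically orthogonal to $x$. At least $(1/2-\kappa-o(1))\log_{3/2}n$ steps are then needed to come near $x$, with or without re-sampling (Theorem 3.1).
- If $0<\kappa<1/2$, the exponent $1/2-\kappa$ is exact. If $\kappa>1/2$ and $|b|^2\ge52$, the re-sampled method converges quadratically (Theorem 4.1).
- The Hessian at zero has $n^{1-\kappa+o(1)}$ negative eigenvalues if $0<\kappa<1$, and none if $\kappa>1$ (Lemma 4.2). For $1/2<\kappa<1$, the successful first step thus solves an indefinite system.

**Remark 1.1.** We use the leave-one-out resolvent method [12] and Wegner's spectral averaging [15]. Inequality (3.1) plays the role of the stability criterion of Abou-Chacra, Anderson and Thouless [1], and the exponent $1/2$ is analogous to the localization threshold of the Rosenzweig–Porter model [2, 13]. Local laws for sample covariance matrices, such as [9], assume bounded nonnegative weights and a regular spectrum. Our weights are unbounded and of both signs, and zero may lie in a polynomially thin tail of the spectrum, so we prove the required estimates directly.

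### 1.3. Notations

Throughout, $\|x\|=1$ and $a_j\sim\mathcal N(0,I/2)+i\mathcal N(0,I/2)$ are independent. After multiplying all $a_j$ by one phase, we may take $b>0$. The number of measurements *used in one step* is $m$. Both $m$ and $b$ may depend on $n$. Put
$$\alpha=m/n,\qquad \mu=b^2-1,\qquad \Lambda=\mu(\alpha-2).$$

**Definition 1.1.** The parameters are *in regime $\kappa$* if $b^2\ge3$, $\liminf\alpha>2$, and
$$\kappa_n:=\frac{\mu(\sqrt{\alpha-1}-1)^2}{\log n}\longrightarrow\kappa\in[0,\infty).$$

Fixed values of $b$ and $\alpha$ give $\kappa=0$. In any regime,
$$\alpha b^2\asymp\Lambda\asymp\kappa_n\log n,\qquad \big(\sqrt{b^2+\Lambda}-b\big)^2=(\kappa+o(1))\log n. \tag{1.2}$$
For the second relation, note that $\sqrt{\mu+\Lambda}-\sqrt\mu=\sqrt{\kappa_n\log n}$, and that replacing $\mu$ by $\mu+1$ changes the left side by at most one.

We identify $\mathbb C^n$ with $\mathbb R^{2n}$ and write $\top$ for the *real* transpose, so that $u^\top v=\operatorname{Re}(u^*v)$. The projection onto $\mathbb Cx$ is $\Pi_x$, and $x^\perp$ is its kernel. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Matrix error terms are measured in operator norm. Positive constants $c,C$ do not depend on $n$. "With high probability" (w.h.p.) means with probability tending to one.

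### 1.4. Organization

Section 2 describes the iteration and its first step. Section 3 proves the lower bound, and Section 4 proves the matching upper bound. Section 5 concludes, and the appendix contains auxiliary lemmas.

## 2. The Algorithm

### 2.1. Newton iteration

Let $A_j:\mathbb C\to\mathbb C^n$ be the map $c\mapsto ca_j$, so that $A_j^\top v=a_j^*v$. With $w_j=a_j^*z+b\in\mathbb C=\mathbb R^2$, the real gradient and Hessian of $f/2$ are
$$g(z)=\frac1m\sum_j(|w_j|^2-y_j)w_ja_j,\qquad H(z)=\frac1m\sum_jA_jD_j(z)A_j^\top,$$
where $D_j(z)=(|w_j|^2-y_j)I_2+2w_jw_j^\top$. The Newton map is
$$\mathcal T(z)=z-H(z)^{-1}g(z).$$
It coincides with the Wirtinger iteration of [4], since the Newton step is invariant under linear changes of coordinates. Gaussian moments give (see also [4, Lemma 6.4])
$$\mathbb EH(z)=(\mu+2\|z\|^2)I-\Pi_x+4zz^\top,\qquad \mathbb Eg(0)=-b^2x. \tag{2.1}$$

We set $z_0=0$ and $z_{k+1}=\mathcal T(z_k)$. *With re-sampling*, each step uses a new independent block of $m$ measurements, as in Algorithm 1 of [4]. *Without re-sampling*, every step uses the same block.

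### 2.2. The first step

Write $H=H(0)$, $g=g(0)$ and
$$D_j=D_j(0)=\operatorname{diag}(3b^2-y_j,\ b^2-y_j).$$
The matrix $H$ is almost surely invertible. Indeed, its determinant is a polynomial in the measurement vectors. This polynomial is nonzero, because replacing $a_j$ by $ta_j$ gives $t^{-2}H\to\frac{2b^2}m\sum_ja_ja_j^\top$ as $t\to0$.

Put $\xi_j=a_j^*x$ and $U_j=(I-\Pi_x)A_j$. The $U_j$ are independent of the $\xi_j$. The compression of $H$ to $x^\perp$ is
$$W=\frac1m\sum_jU_jD_jU_j^\top .$$
Define real-linear maps on $\mathbb R\times\mathbb C=\mathbb R^3$ by
$$F_j(\theta,t)=\theta b(b^2-y_j)+D_j(t\xi_j),\qquad X=\frac1m\sum_jU_jF_j .$$
If $z_1=tx+v$ with $v\in x^\perp$, projecting $Hz_1=-g$ onto $x^\perp$ gives
$$Wv=-X(1,t). \tag{2.2}$$

We will use the following *sign symmetry*. Replacing each $U_j$ by $\sigma_jU_j$, with independent uniform signs $\sigma_j$, preserves the law of the data. It leaves $\xi_j$, $U_jU_j^\top$ and $W$ unchanged, and it turns $X$ into $\frac1m\sum_j\sigma_jU_jF_j$.

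By (1.2) and Lemma 6.1, with probability $1-O(1/n)$,
$$\max_j|\xi_j|^2\le3\log n,\qquad \Big\|\frac1m\sum_jA_jA_j^\top\Big\|\le C. \tag{2.3}$$
We always intersect with this event. On it, $\|D_j\|$ and $\|H\|$ are at most $C\log n$, and $\|F_j\|^2\le C\log^3n$.

## 3. Failure of Fast Convergence below the Threshold

### 3.1. Two key lemmas

Regard $W$ as a real symmetric matrix of order $2n-2$. For $\eta>0$, define
$$G=(W-i\eta)^{-1},\qquad M=G^*G=(W^2+\eta^2)^{-1},\qquad s=\frac{\operatorname{tr}G}{2m},$$
$$\nu(\eta)=m\eta\operatorname{Im}s=\tfrac12\eta^2\operatorname{tr}M .$$
The quantity $\nu(\eta)$ is a smoothed count of the eigenvalues within distance $\eta$ of zero. It is increasing, and $\nu(2\eta)\le4\nu(\eta)$. We call the $2m$ diagonal entries of $D_1,\dots,D_m$ the *weights*, and we write $\operatorname{Av}\phi(d)$ for the average of $\phi$ over them.

**Lemma 3.1.** *Assume regime $\kappa$. Fix $\delta\in(0,1/10)$, and let $\eta\in[1/n,2]$ be deterministic. With probability $1-O(1/n)$, uniformly in $\eta$, the inequality $\nu(\eta)\ge n^\delta$ implies*
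$$\operatorname{Av}|1+sd|^{-2}\le C, \tag{3.1}$$
$$\operatorname{Av}(1+sd)^{-1}=1-1/\alpha-i\eta s+O(n^{-\delta/3}), \tag{3.2}$$
$$U_j^\top MU_j\succeq\frac{c\operatorname{tr}M}{\log^2n}I_2\quad\text{for all }j. \tag{3.3}$$

*Proof.* Let $G_j$ be the resolvent with the $j$th summand of $W$ removed, and put $Q_j=m^{-1}U_j^\top G_jU_j$. We have $U_j=[u,Ju]$, where $u\sim\mathcal N(0,I/2)$ and $J$ is the real antisymmetric orthogonal matrix representing the complex structure. Since $G_j$ is symmetric, $\operatorname{tr}(G_jJ)=0$. Hence
$$\mathbb E[Q_j\mid G_j]=\frac{\operatorname{tr}G_j}{2m}I_2 .$$
A Hermitian rank-one perturbation changes the trace of the resolvent by at most $1/\eta$ [12, Lemma 2.6]. Therefore $|\operatorname{tr}G-\operatorname{tr}G_j|\le2/\eta$ and $\|G_j\|_F^2\le2(\nu+1)/\eta^2$. By Lemma 6.1(b), with probability $1-O(1/n)$,
$$\max_j\|Q_j-sI\|\le\frac{C\sqrt{\nu+1}\,\log n}{m\eta}.$$
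If $\nu\ge n^\delta$, the right side is at most $n^{-\delta/3}\operatorname{Im}s$.

For real $d$ we have $|d|/|1+sd|\le1/\operatorname{Im}s$. It follows that
$$R_j:=(I+D_jQ_j)^{-1}=\big(I+O(n^{-\delta/3})\big)(I+sD_j)^{-1}. \tag{3.4}$$
The resolvent identity gives $GU_j=G_jU_jR_j$. Also $U_j^\top G_j^*G_jU_j=(m/\eta)\operatorname{Im}Q_j$, and $\operatorname{Im}Q_j\succeq\frac12(\operatorname{Im}s)I$. Thus
$$U_j^\top MU_j\succeq\tfrac14(\operatorname{tr}M)\,R_j^*R_j. \tag{3.5}$$
Take traces and average over $j$. By (2.3), the left side is then at most $C\operatorname{tr}M$, so $\frac1m\sum_j\|R_j\|_F^2\le C$. Together with (3.4), this proves (3.1).

Next,
$$2n-2+i\eta\operatorname{tr}G=\operatorname{tr}(GW)=\sum_j\operatorname{tr}(D_jQ_jR_j)=\sum_j\operatorname{tr}(I-R_j).$$
Dividing by $2m$ and using (3.1) and (3.4) gives (3.2).

The real part of (3.2) is at least $1/2-o(1)$. By (3.1) and the Paley–Zygmund inequality, a fraction at least $c_0>0$ of the weights satisfy $|1+sd|\le5$. The density of $y_j$ is at most one by Lemma 6.2. Hence, outside an event of exponentially small probability, a fraction at most $c_0/2$ satisfy $|d|\le c_0/8$. Some weight therefore has both $|sd|\le6$ and $|d|>c_0/8$, which gives $|s|\le C$. Consequently $\|R_j^{-1}\|\le C\log n$, and (3.5) implies (3.3). ∎

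The next lemma shows that $W$ has eigenvalues very close to zero. If it did not, $1/s$ would be almost real, and the weights near $-1/s$ would violate (3.1).

**Lemma 3.2.** *Assume regime $\kappa<1/2$. Fix $0<\delta<(1-2\kappa)/10$, and put $\eta_0=n^{-1+\kappa+3\delta}$. Then $\nu(\eta_0)\ge n^\delta$ w.h.p.*

*Proof.* Let $\rho$ be the density of $y_j$, and put $\gamma=n^{-\kappa-3\delta/2}$. The following events hold w.h.p.

(i) The implication in Lemma 3.1 holds at every grid point $2^l\eta_0\le2$, $l\ge0$.

(ii) We have $\operatorname{Av}d=\mu+O(n^{-1/3})$, $\operatorname{Av}d^4\le Cb^8$ and $\frac1m\sum_j(y_j-b^2)^2\le Cb^2$. The empirical distribution function of the $y_j$ is uniformly within $n^{-1/3}$ of the true one.

(iii) Every interval $[l\gamma,(l+1)\gamma]\subset[0,\log^2n]$, $l\in\mathbb Z$, on which $\rho\ge n^{-\kappa-\delta/2}$ contains at least $m\gamma n^{-\kappa-\delta}$ observations.

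Here (ii) follows from the Chebyshev and Dvoretzky–Kiefer–Wolfowitz inequalities. In (iii), each expected count is at least $n^{1-2\kappa-2\delta}$, so the Chernoff and union bounds apply. This is where $\kappa<1/2$ is needed.

The rest of the argument is deterministic. Suppose that for infinitely many $n$ there is an outcome satisfying (2.3), (i)–(iii) and $\nu(\eta_0)<n^\delta$. We pass to subsequences of these outcomes freely.

*Step 1: $1/s$ is almost real.* Since $\|W\|\le C\log n$, we have $\nu(1)\ge cn/\log^2n$. Let $\eta$ be the first grid point with $\nu(\eta)\ge n^\delta$. Then $\eta\ge2\eta_0$ and $\nu(\eta)\le4n^\delta$, so
$$\operatorname{Im}s\le n^{-\kappa-2\delta},\qquad |\eta s|\le\sqrt{n\nu}/m\le n^{-1/2+\delta}.$$
With $\zeta=1/s$, Lemma 3.1 becomes
$$\operatorname{Av}\Big|\frac\zeta{\zeta+d}\Big|^2\le C,\qquad \operatorname{Av}\frac\zeta{\zeta+d}=1-\frac1\alpha+O(n^{-\delta/3}). \tag{3.6}$$
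As $\alpha=O(\log n)$, the second relation gives
$$\operatorname{Av}\frac{sd}{1+sd}=\frac{1+o(1)}\alpha. \tag{3.7}$$
By Cauchy–Schwarz, the left side has modulus at most $C|s|b^2$. Hence $|\zeta|\le C\alpha b^2\le C\log n$, and
$$|\operatorname{Im}\zeta|=|\zeta|^2\operatorname{Im}s\le\gamma .$$

The first relation in (3.6) gives uniform integrability: any $o(m)$ weights contribute $o(1)$ to the second average. In particular, $|\zeta|\ge c$. Otherwise $\zeta\to0$ along a subsequence, all but $o(m)$ weights satisfy $|d|\ge|\zeta|^{1/2}$, and that average tends to zero.

*Step 2: locating $\zeta$.* We claim that, along a subsequence, there is $\beta\in\{b^2,3b^2\}$ such that
$$y_*:=\beta+\operatorname{Re}\zeta\ge0,\qquad(\sqrt{y_*}-b)^2\le(\kappa+o(1))\log n. \tag{3.8}$$
By (1.2), this holds with $\beta=b^2$ whenever $\zeta=(1+o(1))\Lambda$. There are three cases.

(a) Suppose $|\zeta|/b^2\to\infty$. Write $sd/(1+sd)=sd-s^2d^2/(1+sd)$. By (ii) and Cauchy–Schwarz, the last term has average $O(|s|^2b^4)=o(|s|\mu)$. Then (3.7) gives $\zeta=(1+o(1))\alpha\mu$. This forces $\alpha\to\infty$, so $\zeta=(1+o(1))\Lambda$.

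(b) Suppose $b\to\infty$ and $\zeta/b^2\to\omega\in\mathbb R$. If $\omega=0$, take $\beta=b^2$, so that $(\sqrt{y_*}-b)^2=o(b^2)=o(\log n)$. Now let $\omega\ne0$. By (ii), $D_j/b^2=\operatorname{diag}(2,0)+o(1)$ for all but $o(m)$ indices. The first relation in (3.6) excludes $\omega=-2$, and the second gives $1/\alpha\to1/(\omega+2)$. Again $\zeta=(1+o(1))\Lambda$.

(c) Suppose $b\to b_0<\infty$ and $\zeta\to\zeta_0\in\mathbb R$. If $\zeta_0>-3b_0^2$, take $\beta=3b^2$, so that $y_*$ is positive and bounded. The case $\zeta_0\le-3b_0^2$ cannot occur. Indeed, the weights converge in law to a variable $d_\infty<3b_0^2$ which has a density and mean $b_0^2-1$. Uniform integrability would give
$$\operatorname{Av}\frac\zeta{\zeta+d}\to\mathbb E\frac1{1-d_\infty/|\zeta_0|}\ge1+\frac{\mathbb Ed_\infty}{|\zeta_0|}>1,$$
contrary to (3.6). This proves (3.8).

*Step 3: contradiction.* By (3.8) and Lemma 6.2, $\rho\ge n^{-\kappa-o(1)}$ on the interval $[l\gamma,(l+1)\gamma]$ containing $y_*$. By (iii), at least $m\gamma n^{-\kappa-\delta}$ weights $d=\beta-y_j$ satisfy $|\zeta+d|\le2\gamma$. Therefore
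$$\operatorname{Av}\Big|\frac\zeta{\zeta+d}\Big|^2\ge c\,\gamma^{-1}n^{-\kappa-\delta}=c\,n^{\delta/2},$$
which contradicts (3.6). ∎

### 3.2. The main theorem

**Theorem 3.1.** *Assume regime $\kappa$ with $0\le\kappa<1/2$, and fix $0<\delta<1/2-\kappa$. With or without re-sampling, w.h.p.*
$$\|z_1\|\ge n^{1/2-\kappa-\delta}\,(1+|x^*z_1|) \tag{3.9}$$
*and*
$$\|z_k-x\|\ge n^{\delta/4}\qquad\text{for all }1\le k\le(\tfrac12-\kappa-\delta)\log_{3/2}n. \tag{3.10}$$

*Proof.* Apply Lemmas 3.1 and 3.2 with $\delta'=\delta/6$ in place of $\delta$, and evaluate $M$ and $\nu$ at $\eta_0$. Since $WMW\preceq I$, equation (2.2) gives
$$\|z_1\|^2\ge v^\top WMWv\ge(1+|t|^2)\,\lambda_{\min}(X^\top MX),\qquad t=x^*z_1. \tag{3.11}$$
We split $X^\top MX=m^{-2}\sum_{j,l}F_j^\top U_j^\top MU_lF_l$ into the terms with $j=l$ and the remaining terms.

The polynomial $F_j(\theta,t)$ in $\xi_j,\bar\xi_j$ has mean $-b(\theta+t)$ and cubic part $-t\xi_j|\xi_j|^2$. The polynomial $\xi_j(|\xi_j|^2-2)$ has squared $L^2$ norm $2$ and is orthogonal to all polynomials of lower degree. Hence
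$$\mathbb E|F_j(\theta,t)|^2\ge b^2|\theta+t|^2+2|t|^2\ge\tfrac12(\theta^2+|t|^2).$$
By Chebyshev's inequality, $\frac1m\sum_jF_j^\top F_j\succeq\frac14I_3$ w.h.p. By (3.3), the terms with $j=l$ therefore sum to at least
$$\frac{c\operatorname{tr}M}{m\log^2n}\,I_3. \tag{3.12}$$

For the remaining terms we use the sign symmetry. Let $Y_p$, $p=1,2,3$, be the matrix with columns $U_jF_je_p$, $j\le m$. By (2.3), $\|Y_p\|^2\le Cm\log^3n$. Also $\|M\|_F^2\le\eta_0^{-2}\operatorname{tr}M=(\operatorname{tr}M)^2/(2\nu)$. With respect to the signs, the $(p,q)$ entry of the sum over $j\ne l$ has second moment at most
$$\frac2{m^4}\|Y_p^\top MY_q\|_F^2\le\frac{C(\operatorname{tr}M)^2\log^6n}{m^2\nu}.$$
Since $\nu\ge n^{\delta'}$, this sum is w.h.p. negligible compared with (3.12).

Finally, $\operatorname{tr}M=2\nu/\eta_0^2\ge n^{2-2\kappa-5\delta'}$ and $m=O(n\log n)$. Thus $\lambda_{\min}(X^\top MX)\ge2n^{1-2\kappa-6\delta'}$ w.h.p., and (3.11) proves (3.9).

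For (3.10), use (3.9) with $\delta/2$, and apply Lemma 6.4 to each of the $O(\log n)$ blocks involved. That lemma is uniform in $z$, so it covers both versions of the algorithm. By induction, throughout the stated range of $k$,
$$\|z_k\|\ge(2/3)^{k-1}\|z_1\|-3C_0\sqrt{\log n}\ge n^{\delta/2}-3C_0\sqrt{\log n}.$$
This implies (3.10). ∎

**Remark 3.1.** By (3.9), $\min_{c\in\mathbb C}\|cz_1-x\|\to1$ in probability. Below the threshold, no choice of step length makes the first Newton direction useful.

## 4. Convergence above the Threshold

In this section $\kappa>0$, so that $\alpha b^2\asymp\Lambda\asymp\log n$. By passing to subsequences, it suffices to treat two cases.

- *Case I:* $\alpha\to\infty$.
- *Case II:* $\alpha$ has a finite limit larger than $2$, and hence $b^2\asymp\log n$.

### 4.1. Three key lemmas

We first separate the large observations. Put $\ell=(\log n)^{1/8}$ and $S=\{j:|\xi_j|>\ell\}$, and define
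$$U=m^{-1/2}[U_j]_{j\in S},\qquad D=\bigoplus_{j\in S}D_j,\qquad H_0=H-UDU^\top .$$

**Lemma 4.1.** *Assume regime $\kappa>0$. Then, w.h.p., $H_0\succeq cb^2I$ and*
$$K:=U^\top H_0^{-1}U=\Lambda^{-1}(I+o(1)).$$

*Proof.* Apply Lemma 6.5 at $z=0$, and use its matrices $H^\circ$ and $\Sigma$. The matrix $V=m^{-1/2}[\Pi_xA_j]_{j\in S}$ satisfies $\|V\|^2\le3|S|\log n/m\le C\log^{-9}n$. Since $\|D\|\le C\log n$ and $\|U\|\le C$,
$$H_0-H^\circ=VDV^\top+UDV^\top+VDU^\top=o(1).$$
By (2.1) and Lemma 6.5(c),
$$H_0=b^2\Sigma-I-\Pi_x+o(b^2).$$
Now condition on all $\xi_j$, which determine $S$.

In Case I, $\Sigma=I+o(1)$, so $H_0=\mu I-\Pi_x+o(\mu)$. By Lemma 6.1(a), $U^\top U=\alpha^{-1}(I+o(1))$. Both claims follow, because $\Pi_xU=0$ and $\Lambda\sim\mu\alpha$.

In Case II, $H_0=\mu(\Sigma+o(1))$ and $\Sigma\succeq cI$. By the Schur complement formula, the $x^\perp$ block of $(m\Sigma)^{-1}$ is the inverse of a standard real Wishart matrix of order $2n-2$ with $m-|S|-2$ degrees of freedom. For a fixed unit vector $q$, the vector $\sqrt{2m}\,Uq$ is standard Gaussian and independent of that matrix. By Lemma 6.1(c),
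$$q^\top U^\top\Sigma^{-1}Uq\ \sim\ \tfrac12\,\chi^2_{2n-2}\big/\chi^2_{m-|S|-2n+1}.$$
For each fixed $\epsilon>0$, this is within $\epsilon$ of $1/(\alpha-2)$ outside an event of probability $e^{-c(\epsilon)n}$. A union bound over a $1/4$-net of size $9^{2|S|}=e^{o(n)}$ gives $U^\top\Sigma^{-1}U=(\alpha-2)^{-1}I+o(1)$, as required. ∎

Fix a small $\delta>0$. By (1.2), there is a small fixed $\epsilon>0$ such that $y_\pm=b^2+(1\pm\epsilon)\Lambda$ satisfy
$$(\sqrt{y_-}-b)^2\ge(\kappa-\tfrac\delta2)\log n,\qquad(\sqrt{y_++1}-b)^2\le(\kappa+\tfrac\delta2)\log n \tag{4.1}$$
for large $n$. Define
$$P=\frac1m\sum_j(y_j-y_-)_+\,U_jU_j^\top .$$

**Lemma 4.2.** *Assume regime $\kappa>0$. There is $c_1\in(0,1)$ such that, w.h.p.,*
$$H+P\succeq2c_1b^2I,\qquad\operatorname{rank}P\le n^{1-\kappa+\delta}. \tag{4.2}$$
*Moreover, w.h.p. $H$ has $n^{1-\kappa+o(1)}$ negative eigenvalues if $\kappa<1$, and $H\succ0$ if $\kappa>1$.*

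*Proof.* If $j\notin S$, then $y_j\le(b+\ell)^2<y_-$ for large $n$. So only indices in $S$ contribute to $P$. Since $UU^\top\preceq\|K\|H_0$, Lemma 4.1 gives
$$H+P\succeq H_0-(1-\epsilon)\Lambda UU^\top\succeq(\epsilon-o(1))H_0 .$$
Next, $\mathbb P(y_j>y_-)\le\mathbb P(|\xi_j|>\sqrt{y_-}-b)\le n^{-\kappa+\delta/2}$, and Markov's inequality completes (4.2). In particular, $H$ has at most $n^{1-\kappa+\delta}$ nonpositive eigenvalues, and none if $\kappa>1+\delta$.

Suppose $\kappa+\delta<1$. By (4.1), Lemma 6.2 and the Chernoff bound, w.h.p. at least $n^{1-\kappa-\delta}$ indices have $y_j>y_+$. Let $q\ne0$ be supported on the second coordinates of the corresponding blocks, and put $v=H_0^{-1}UK^{-1}q$. Then $U^\top v=q$ and
$$v^\top Hv=q^\top(K^{-1}+D)q\le(-\epsilon+o(1))\Lambda\|q\|^2<0 .$$
Thus $H$ has at least $n^{1-\kappa-\delta}$ negative eigenvalues. As $\delta$ is arbitrary, the lemma follows. ∎

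The next lemma controls the effect of $P$ on the inverse. Put $\kappa'=\min(\kappa,3/4)$, take $\delta<\kappa'/10$, and set $N=n^{1-\kappa'+\delta}$.

**Lemma 4.3.** *Assume regime $\kappa>0$. Then, w.h.p., $W$ is invertible and the matrix $\Delta=W^{-1}-(W+P)^{-1}$ on $x^\perp$ satisfies*
$$\|X^\top\Delta X\|\le n^{-\kappa'+2\delta},\qquad\|\Delta X\|\le n^{1/2-\kappa'+2\delta}.$$

*Proof.* Let $\mathcal F$ be the event $W+P\succeq2c_1I$, which holds w.h.p. Let $\mathcal N(t)$ be the number of eigenvalues of $W$ in $[-t,t]$, where $t\le c_1$. On $\mathcal F$, each corresponding unit eigenvector $\psi$ has $\psi^\top P\psi\ge c_1$. Hence
$$\mathcal N(t)1_{\mathcal F}\le c_1^{-1}\sum_j(y_j-y_-)_+\operatorname{tr}\big(P_j1_{[-t,t]}(W)\big),\qquad P_j=U_jU_j^\top/m .$$
With all other variables fixed, $W=W'-y_jP_j$, where $W'$ does not depend on $y_j$. Integrate the $j$th term over $y_j$. Lemmas 6.2 and 6.3, together with (4.1), give
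$$\mathbb E[\mathcal N(t)1_{\mathcal F}]\le4c_1^{-1}mt\sup_{y\ge y_-}y\rho(y)\le Nt .$$
In particular, $\mathcal N(n^{-2})=0$ w.h.p. Furthermore, summing over the eigenvalues $\lambda$ of $W$,
$$\sum_{n^{-2}<|\lambda|\le c_1}\frac1{|\lambda|}\le\frac{\mathcal N(c_1)}{c_1}+\int_{n^{-2}}^{c_1}\frac{\mathcal N(t)}{t^2}\,dt,$$
and the expectation of the right side on $\mathcal F$ is $O(N\log n)$. If $\Pi$ denotes the spectral projection of $W$ for $[-c_1,c_1]$, we obtain $\|W^{-1}\Pi\|_1\le N\log^2n$ w.h.p.

On $\mathcal F$, both $\Delta$ and $\Pi$ have rank at most $\operatorname{rank}P$, which is at most $N$ w.h.p. The matrix
$$\Delta-W^{-1}\Pi=W^{-1}(I-\Pi)-(W+P)^{-1}$$
then has rank at most $2N$ and norm at most $2/c_1$. Hence $\|\Delta\|_F\le\|\Delta\|_1\le2N\log^2n$.

The sign symmetry leaves $\Delta$ unchanged. For $Z=|\Delta|$ and for $Z=\Delta^2$, averaging over the signs gives
$$\mathbb E_\sigma\operatorname{tr}(X^\top ZX)=\frac1{m^2}\sum_j\operatorname{tr}(F_j^\top U_j^\top ZU_jF_j)\le\frac{C\log^3n}m\operatorname{tr}Z .$$
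Markov's inequality now proves both bounds. ∎

### 4.2. The main theorem

**Theorem 4.1.** *Assume regime $\kappa>0$, and put $\tau=b^2/(b^2-2)$.*

*(a) For each fixed $\delta>0$, w.h.p. $\|z_1-\tau x\|\le\delta+n^{1/2-\kappa+\delta}$. Consequently, for $0<\kappa<1/2$,*
$$\frac{\log\|z_1\|}{\log n}\to\frac12-\kappa\quad\text{in probability.}$$

*(b) Suppose $\kappa>1/2$ and $b^2\ge52$. Then w.h.p. $\|z_1-x\|\le1/20$. With re-sampling, w.h.p. we also have*
$$\|z_{k+1}-x\|\le\|z_k-x\|^2\le20^{-2^k}\qquad\text{for all }1\le k\le\sqrt n .$$

*Proof.* (a) Let $\tilde z=-(H+P)^{-1}g$. Since $Px=0$,
$$(H+P)(\tilde z-\tau x)=-e,\qquad e=g+\tau Hx=\frac1m\sum_jF_j(1,\tau)\,a_j .$$
By (2.1), $\mathbb Ee=0$. The terms of order $b^2$ in $F_j(1,\tau)$ cancel:
$$F_j(1,\tau)=-b|\xi_j|^2+\tau(b^2-y_j)\xi_j+4\tau\operatorname{Re}\xi_j .$$
Thus $|F_j(1,\tau)|\le Cb(1+|\xi_j|^3)$, and $\mathbb E\|e\|^2\le Cb^2/\alpha=o(b^4)$. By (4.2), $\|\tilde z-\tau x\|\to0$ in probability.

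We now compare $z_1$ with $\tilde z$. In the decomposition $\mathbb Cx\oplus x^\perp$, write
$$H=\begin{pmatrix}H_x&B^\top\\B&W\end{pmatrix},\qquad g=\begin{pmatrix}g_x\\g_\perp\end{pmatrix},\qquad X=[g_\perp,\ B].$$
The components of $z_1=(t,v)$ satisfy
$$(H_x-B^\top W^{-1}B)\,t=-g_x+B^\top W^{-1}g_\perp,\qquad v=-W^{-1}X(1,t).$$
The components of $\tilde z=(\tilde t,\tilde v)$ satisfy the same equations with $W+P$ in place of $W$. By (4.2), the Schur complement in that system is at least $2c_1b^2I_2$. The coefficients of the equations for $t$ and $\tilde t$ differ by entries of $X^\top\Delta X$. Lemma 4.3 therefore gives $|t-\tilde t|\le Cn^{-\kappa'+2\delta}$.

Since $\|B\|\le C\log n$, it follows that
$$\|v-\tilde v\|\le\|\Delta X(1,t)\|+\|(W+P)^{-1}B(t-\tilde t)\|\le Cn^{1/2-\kappa'+2\delta}+o(1).$$
When $\kappa\ge3/4$, the right side is $o(1)$. As $\delta$ can be taken arbitrarily small, the upper bound follows. Theorem 3.1 gives the matching lower bound.

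(b) Let $r\le1/20$ be the radius in Lemma 6.6. By (a), $\|z_1-x\|\le\tau-1+r/5\le r$ w.h.p. With re-sampling, each later block is independent of the current iterate. Apply Lemma 6.6 conditionally at each step. The failure probabilities for $k\le\sqrt n$ sum to $O(n^{-1/2})$. ∎

## 5. Conclusions

In the regime of Definition 1.1 with $|b|^2\ge52$, Theorems 3.1 and 4.1 locate the boundary between one step and at least order $\log n$ steps for reaching distance $1/20$ from the signal. The boundary is
$$(|b|^2-1)\big(\sqrt{m/n-1}-1\big)^2=\tfrac12\log n .$$
It has two useful special cases.

- For fixed $b$, the critical block size is $m\sim\dfrac{n\log n}{2(|b|^2-1)}$. This is the best possible constant for the block size in the Gaussian case of [4, Theorem 3.2], when the success probability is required to tend to one.
- For fixed $m/n=\alpha>2$, the critical reference strength is $|b|^2\sim\dfrac{\log n}{2(\sqrt{\alpha-1}-1)^2}$.

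These statements are asymptotic, and the critical ratio $m/n$ grows slowly. The convergence experiment in [4] uses $n=128$, $m=4n$ and $b=52$, for which $\kappa_n$ is about $300$. Its success is consistent with our lower bound.

The lower bound proves a delay and does not assert that the iteration never converges. We have not treated the critical value $\kappa=1/2$, coded diffraction patterns, or quadratic convergence without re-sampling.

## 6. Appendix

**Lemma 6.1** (standard Gaussian facts).

*(a) [3, 14] The singular values of a $p\times q$ standard real Gaussian matrix, $p\ge q$, lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$. In the complex case, the same holds with $C(\sqrt q+t)$.*

*(b) (Hanson–Wright [14]) If $u$ is a standard real Gaussian vector, $Z$ is a fixed complex matrix and $t\ge1$, then $\mathbb P(|u^\top Zu-\operatorname{tr}Z|>t\|Z\|_F)\le4e^{-ct}$.*

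*(c) [11, Theorem 3.2.12] If $\mathcal W$ is a standard real Wishart matrix of order $p$ with $q\ge p$ degrees of freedom, and $u$ is an independent standard Gaussian vector, then $u^\top\mathcal W^{-1}u\sim\chi^2_p/\chi^2_{q-p+1}$, with independent numerator and denominator.*

**Lemma 6.2.** *The density $\rho$ of $y_j$ satisfies*
$$\frac{c\,e^{-(\sqrt y-b)^2}}{1+b\sqrt y}\le\rho(y)\le e^{-(\sqrt y-b)^2},\qquad y\ge0.$$

*Proof.* In polar coordinates,
$$\rho(y)=e^{-(\sqrt y-b)^2}\,\frac1{2\pi}\int_{-\pi}^\pi e^{-2b\sqrt y(1-\cos\phi)}\,d\phi .$$
Now use $0\le2(1-\cos\phi)\le\phi^2$. ∎

**Lemma 6.3** (spectral averaging, cf. [15]). *Let $W'$ be symmetric, let $Z\succeq0$ have rank at most two, and let $I$ be a bounded interval. Then*
$$\int_{\mathbb R}\operatorname{tr}\big(Z\,1_I(W'-yZ)\big)\,dy\le2|I| .$$

*Proof.* The ordered eigenvalues $\lambda_i(y)$ of $W'-yZ$ are Lipschitz and nonincreasing. For almost every $y$, the integrand equals $-\sum_i\lambda_i'(y)1_I(\lambda_i(y))$. After a change of variables, its integral is the integral over $E\in I$ of the number of eigenvalues that cross $E$. By interlacing, this number is at most two. ∎

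**Lemma 6.4.** *Assume regime $\kappa$. There is $C_0$ such that, with probability $1-O(1/n)$, every $z$ with $\|z\|\ge C_0\sqrt{\log n}$ satisfies $H(z)\succ0$ and*
$$\|\mathcal T(z)-\tfrac23z\|\le C_0\sqrt{\log n}.$$

*Proof.* Fix $p$ with $\limsup1/\alpha<p<1/2$. We first show that, for a small constant $c_0$, each unit vector $v$ has $|a_j^*v|<c_0$ for fewer than $pm$ indices.

Suppose this fails on a set $I$ of $\lceil pm\rceil$ indices. By (2.3), some point $v_0$ of a fixed $c_0$-net of the sphere satisfies $\sum_{j\in I}|a_j^*v_0|^2\le Cc_0^2|I|$. For fixed $I$ and $v_0$, this has probability at most $(Cc_0)^{2|I|}$. The union bound is $2^m(3/c_0)^{2n}(Cc_0)^{2pm}$, which is at most $e^{-m}$ for small $c_0$.

Put $L=\sqrt{\log n}$, so that $b,\sqrt{y_j}\le CL$, and let $\|z\|$ be at least a large multiple of $L$. Applying the preceding fact to the directions of both $z$ and $v$ gives
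$$q(v):=\frac1m\sum_j|w_j|^2|a_j^*v|^2\ge c\|z\|^2\|v\|^2 .$$
Hence $v^\top H(z)v\ge q(v)-CL^2\|v\|^2\ge q(v)/2$ for all $v$.

Now take $v=\mathcal T(z)-\frac23z$. Then $H(z)v=\frac13H(z)z-g(z)=\frac1m\sum_jr_ja_j$. The cubic terms cancel, leaving
$$r_j=\tfrac23y_jw_j+\tfrac b3\big(y_j-|w_j|^2-2w_j\operatorname{Re}w_j\big),\qquad|r_j|\le CL(|w_j|^2+L^2).$$
By Cauchy–Schwarz and (2.3),
$$q(v)/2\le CL\big(\|z\|\sqrt{q(v)}+L^2\|v\|\big)\le CL\|z\|\sqrt{q(v)} .$$
Thus $\|v\|\le C\sqrt{q(v)}/\|z\|\le CL$. ∎

**Lemma 6.5.** *Assume regime $\kappa>0$, and let $z$ be deterministic with $\|z\|\le2$. Put $\ell=(\log n)^{1/8}$, $S=\{j:|a_j^*x|+|a_j^*z|>\ell\}$ and*
$$\Sigma=\frac2m\sum_{j\notin S}a_ja_j^\top,\qquad H^\circ=\frac1m\sum_{j\notin S}A_jD_j(z)A_j^\top .$$
*With probability $1-O(1/n)$, and with constants and error terms independent of $z$:*

*(a) $|S|\le n/\log^{10}n$ and $\|\frac1m\sum_{j\in S}A_jA_j^\top\|\le(1+o(1))/\alpha$;*

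*(b) the spectrum of $\Sigma$ is within $o(1)$ of $[(1-\sqrt{2/\alpha})^2,(1+\sqrt{2/\alpha})^2]$;*

*(c) $H^\circ=b^2(\Sigma-I)+\mathbb EH(z)+o(b^2)$.*

*Proof.* We have $\mathbb P(j\in S)\le2e^{-\ell^2/9}$, which is smaller than every power of $1/\log n$. Hoeffding's inequality gives the bound on $|S|$. There are at most $\exp(n/\log^8n)$ index sets of that size or smaller. Apply Lemma 6.1(a), with $t=\sqrt n/\log n$, to each such set and to its complement. A union bound proves (a) and (b).

For (c), write $D_j(z)=\operatorname{diag}(2b^2,0)+E_j$. Then
$$\|E_j\|\le Cb(1+|a_j^*x|^2+|a_j^*z|^2),\qquad H^\circ-b^2\Sigma=\frac1m\sum_j1_{j\notin S}A_jE_jA_j^\top .$$
At a unit vector $v$, the quadratic form of each summand is bounded in modulus by $Cb\ell^2|a_j^*v|^2$. By Bernstein's inequality and a $1/4$-net, with probability $1-e^{-n}$ the average is within $Cb\ell^2/\sqrt\alpha=o(b^2)$ of its mean. Without the indicators, that mean is $\mathbb EH(z)-b^2I$. By Cauchy–Schwarz, the indicators change it by at most $Cb\,\mathbb P(j\in S)^{1/2}=o(1)$. ∎

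**Lemma 6.6.** *Assume regime $\kappa>1/2$, $b^2\ge52$, and Case I or II of Section 4. There is a constant $r\le1/20$, with $\tau-1\le4r/5$ for large $n$, such that for each deterministic $z$ with $\|z-x\|\le r$,*
$$\mathbb P\big(H(z)\succ0\ \text{ and }\ \|\mathcal T(z)-x\|\le\|z-x\|^2\big)\ge1-C/n .$$

*Proof.* Put $h=z-x$ and $u_j=a_j^*h$. With probability $1-O(1/n)$, (2.3) holds and $|u_j|^2\le3r^2\log n$ for all $j$. Then
$$D_j(z)\succeq-2\sqrt{y_j}\,|u_j|\,I\succeq-r\Gamma I,\qquad\Gamma=2\big(b+\sqrt{3\log n}\big)\sqrt{3\log n}.$$
By (2.1), $\mathbb EH(z)\succeq(b^2-4r)I$. Since $\Gamma/\alpha=O(b^2)$, Lemma 6.5 yields
$$\lambda_{\min}(H(z))\ge b^2\big(1-\sqrt{2/\alpha}\big)^2-4r-r\Gamma/\alpha-o(b^2).$$

In Case I, $\Gamma\sim6\log n$ and $\alpha\mu\sim\kappa\log n$, so $\Gamma/\alpha\le12b^2$ for large $n$. Taking $r=1/20$ gives $\lambda_{\min}(H(z))\ge b^2/3$, and $\tau-1\le1/25=4r/5$. In Case II, a sufficiently small fixed $r$ gives $\lambda_{\min}(H(z))\ge cb^2$, and $\tau\to1$.

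Expanding the gradient at $x$ gives
$$H(z)(\mathcal T(z)-x)=\frac1m\sum_jr_ja_j,\qquad r_j=2|u_j|^2(\xi_j+b)+u_j^2(\bar\xi_j+b)+2|u_j|^2u_j .$$
The terms of $r_ja_j$ containing $b$ are odd in $a_j$ and have mean zero. Hölder's inequality and $\mathbb E|\xi_j|^4=2$ then give
$$\|\mathbb E\,r_ja_j\|\le6\|h\|^2+4\|h\|^3\le7\|h\|^2 .$$

To bound the fluctuation, split $a_j$ along $\operatorname{span}_{\mathbb C}(x,z)$ and its orthogonal complement. The first component of the average has variance at most $Cb^2\|h\|^4/m$. Given the $r_j$, the second is a centered complex Gaussian vector with coordinate variance $m^{-2}\sum_j|r_j|^2$. By Chebyshev's inequality, $\sum_j|r_j|^2\le Cmb^2\|h\|^4$ with probability $1-O(1/n)$. Chebyshev's inequality for the first component and Gaussian norm concentration for the second bound the total fluctuation by $Cb\|h\|^2/\sqrt\alpha=o(b^2)\|h\|^2$, with probability $1-O(1/n)$. Therefore
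$$\|\mathcal T(z)-x\|\le\frac{7+o(b^2)}{\lambda_{\min}(H(z))}\,\|h\|^2 .$$
The factor is at most $21/52+o(1)$ in Case I, and it tends to zero in Case II. ∎

## References

[1] R. Abou-Chacra, P. W. Anderson, and D. J. Thouless. A selfconsistent theory of localization. *Journal of Physics C*, 6:1734–1752, 1973.

[2] G. Cipolloni, L. Erdős, and J. Henheik. On a Rosenzweig–Porter-type model. arXiv:2607.02446, 2026.

[3] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, pages 317–366. North-Holland, 2001.

[4] B. Gao. The Newton method for affine phase retrieval. arXiv:2201.11001, 2022.

[5] B. Gao, Q. Sun, Y. Wang, and Z. Xu. Phase retrieval from the magnitudes of affine linear measurements. *Advances in Applied Mathematics*, 93:121–141, 2018.

[6] B. Gao and Z. Xu. Phaseless recovery using the Gauss–Newton method. *IEEE Transactions on Signal Processing*, 65(22):5885–5896, 2017.

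[7] M. Huang. Asymptotic quadratic convergence of the Gauss–Newton method for complex phase retrieval. arXiv:2406.09903, 2024.

[8] M. Huang and Z. Xu. Strong convexity of affine phase retrieval. arXiv:2204.09412, 2022.

[9] A. Knowles and J. Yin. Anisotropic local laws for random matrices. *Probability Theory and Related Fields*, 169:257–352, 2017.

[10] K. Liu, Z. Wang, and L. Wu. The local landscape of phase retrieval under limited samples. arXiv:2311.15221, 2023.

[11] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[12] J. W. Silverstein and Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis*, 54:175–192, 1995.

[13] P. von Soosten and S. Warzel. Non-ergodic delocalization in the Rosenzweig–Porter model. *Letters in Mathematical Physics*, 109:905–922, 2019.

[14] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

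[15] F. Wegner. Bounds on the density of states in disordered systems. *Zeitschrift für Physik B*, 44:9–15, 1981.
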